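# Replicability Makes Posted Item Prices Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much welfare a seller gives up by requiring that the policy she learns from data be replicable. She sells $m$ items to $N$ buyers who arrive online, and her benchmark is the optimal online policy, which polynomially many samples suffice to approach when replicability is not required. For XOS buyers we prove a sharp threshold. Let $\alpha^\star$ be the worst-case ratio of the best schedule of item prices announced in advance. A replicable learner attains $\alpha^\star$ with $\mathrm{poly}(m,\log N)$ samples, while any larger ratio needs $2^{\Omega(m)}$ samples, whatever kind of policy is output. We show that $1/2<\alpha^\star\le 1-1/e$, and that the threshold is exactly $1-1/e$ for unweighted valuations. If the sample size may not grow with $N$, the threshold is exactly $1/2$, and static prices attain it. For general monotone valuations, polynomially many samples yield only a $\tilde\Theta(1/\sqrt m)$ fraction of the benchmark. Our main tool turns any market in which item prices perform poorly into a family of markets in which all replicably learned policies do.

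## 1 Introduction

A conclusion drawn from data is more convincing when someone else, using fresh data, reaches the same conclusion. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] turned this principle into a property of algorithms. An algorithm $\mathcal A$ with sample $Z$ and random string $r$ is *$\rho$-replicable* if, for every input distribution $D$,

$$\Pr_{Z,Z'\sim D^n,\ r}\big[\mathcal A(Z;r)=\mathcal A(Z';r)\big]\ge 1-\rho. \tag{1}$$

The property is attractive in markets. If a seller publishes the rule by which she allocates goods, an auditor with independent data can recompute the rule and check that it was not chosen to favor anyone.

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE⁺25] began the study of replicable online pricing. They considered one item sold at one fixed price, with values in a finite set $\mathcal X$. They showed that $\mathrm{poly}(\log^*|\mathcal X|)$ samples yield a replicable price that earns nearly half of the prophet's value, and that some dependence on $\log^*|\mathcal X|$ is unavoidable. They asked about other pricing problems and about guarantees with additive error.

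Their work takes the posted price as given. A seller, however, may use any policy, and with enough data a more elaborate policy does better. This raises a more basic question: *among all policies, what is the best that can be learned replicably?*

We study this question in online combinatorial auctions. There are $m$ items and $N$ buyers who arrive in a fixed order, with independent valuations bounded by $1$. Let $\mathrm{OPT}$ be the expected welfare of the best online policy that knows the distributions. An algorithm solves the *Replicable Policy Learning (RPL)* problem with parameters $(\alpha,\epsilon,\rho,\beta)$ if it is $\rho$-replicable and, with probability at least $1-\beta$, outputs a policy with welfare at least $\alpha\,\mathrm{OPT}-\epsilon$. Without replicability, $\mathrm{poly}(m,N,1/\epsilon)$ samples give $\alpha=1$ for arbitrary valuations (Proposition 9). For one item, the number of samples need not even depend on $N$ [JKMS24].

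### 1.1 Our contribution

Our main result concerns XOS valuations, the standard class for combinatorial prophet inequalities [FGL15]. A *price schedule* fixes, before any buyer arrives, a price $p_{t,j}$ for each buyer $t$ and item $j$. Each buyer then takes a utility-maximizing set of remaining items. Define

$$\alpha^\star=\inf_{\text{XOS markets}}\ \ \sup_{\text{schedules }p}\ \frac{\text{welfare of }p}{\mathrm{OPT}}.$$

This constant is defined without reference to learning. We show that it is exactly the limit of replicable learning with subexponentially many samples.

**Theorem 1.** *Consider XOS markets.*

*(a) For all $\epsilon,\rho,\beta\in(0,1)$, RPL can be solved with parameters $(\alpha^\star,\epsilon,\rho,\beta)$ from $\mathrm{poly}(m,\log N,\epsilon^{-1},\rho^{-1},\log\beta^{-1})$ samples, by an algorithm that outputs a price schedule.*

*(b) For every $\delta>0$ there are $N$, $\epsilon>0$ and $c>0$ such that the following holds for all large $m$. Any algorithm solving RPL with parameters $(\alpha^\star+\delta,\epsilon,\rho,\beta)$, where $\rho+\beta\le0.9$, needs at least $2^{cm}$ samples.*

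Part (b) places no restriction on the output. The policy may be randomized, may depend on the whole history, and need not be truthful or efficiently computable. The exponential rate is the right one, since $2^{O(m)}\mathrm{polylog}\,N$ samples suffice for ratio $1$ (Proposition 9).

To prove (b), we start from a market in which item prices do poorly and arrange exponentially many runs of its optimal policy in a tree. Each buyer offers a small random selection of branches, and hidden parameters determine which branches later buyers will continue. A seller who knows the parameters follows one path and earns the optimal welfare. Replicability limits how much the output can reveal about these parameters, so a replicably learned policy keeps choosing dead ends. We show that such a policy earns no more than item prices earn in the original market.

Our second result locates the threshold. Call an XOS market *unweighted* if all nonzero coefficients of its additive clauses are equal.

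**Theorem 2.** *We have $\frac12+10^{-7}\le\alpha^\star\le1-\frac1e$. For unweighted XOS markets, both parts of Theorem 1 hold with $1-\frac1e$ in place of $\alpha^\star$.*

The algorithm in Theorem 1(a) uses more samples as $N$ grows, unlike that of [BBE⁺25]. This is the cost of exceeding $1/2$.

**Theorem 3.** *(a) For XOS markets, RPL can be solved with ratio $1/2$ from $\mathrm{poly}(m,\epsilon^{-1},\rho^{-1},\log\beta^{-1})$ samples, using static item prices.*

*(b) For every $\delta>0$ there are $\epsilon,c>0$ such that any algorithm solving RPL with parameters $(\frac12+\delta,\epsilon,\rho,\beta)$, where $\rho+\beta\le0.9$, needs at least $c\log^*N$ samples. This holds for one item and three possible values.*

*(c) For one item, RPL can be solved with ratio $1$ from $\mathrm{poly}(\log^*N,\epsilon^{-1},\rho^{-1},\beta^{-1})$ samples.*

So additive error removes the iterated logarithm of the value domain, but one reappears in the number of buyers. To prove (b), we write the probability that two runs agree as an inner product. We then use Ramsey's theorem and Hilbert's inequality to show that the learned policy cannot tell where in time its samples lay.

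These results give three distinct regimes for XOS buyers.

| Number of samples | Best replicable ratio | Attained by |
|---|---|---|
| independent of $N$ | $1/2$ | static item prices |
| $\mathrm{poly}(m,\log N)$, up to subexponential in $m$ | $\alpha^\star$ | a price schedule |
| $2^{O(m)}\,\mathrm{polylog}\,N$ | $1$ | inventory-dependent bundle prices |

When items can be complements, replicability costs almost all of the welfare.

**Theorem 4.** *Consider arbitrary monotone valuations.*

*(a) RPL can be solved with ratio $1/(6\sqrt m)$ from $\mathrm{poly}(m,\epsilon^{-1},\rho^{-1},\log\beta^{-1})$ samples, using static item prices or one price for the set of all items.*

*(b) There are absolute constants $c,C>0$ with the following property. If $m\ge 2$, $C\sqrt{(\log m)/m}\le\alpha\le1$, $\epsilon\le1$ and $\rho+\beta\le0.9$, then any algorithm solving RPL with parameters $(\alpha,\epsilon,\rho,\beta)$ needs at least $2^{c\alpha^2m}$ samples.*

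The main contributions are the three lower bounds and the strict inequality $\alpha^\star>1/2$. The learning algorithms combine known pricing arguments with known replicable primitives, and we make no claim about their running time.

**Map of the paper.** Section 2 sets up the model. Section 3 gives the algorithms, and Section 4 gives the exponential lower bounds. Section 5 treats the dependence on $N$. Further related work and the remaining proofs are in the Appendix.

## 2 Preliminaries

**Notation and setting.** For $a\in\mathbb R^m$ and $S\subseteq[m]$, write $a(S)=\sum_{j\in S}a_j$. A *valuation* is a monotone function $v:2^{[m]}\to[0,1]$ with $v(\emptyset)=0$. It is *XOS* if $v(S)=\max_a a(S)$ over a finite set of *clauses* $a\in\mathbb R_{\ge0}^m$. A *market* is a product $D=D_1\times\dots\times D_N$ of finitely supported distributions over valuations. Ratios to $\mathrm{OPT}$ are taken only over markets with $\mathrm{OPT}>0$.

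A *policy* $\pi$ sees $v_1,\dots,v_t$, and possibly private coins, and gives buyer $t$ a subset $S_t$ of the remaining items $R_t$. Its welfare is $W(\pi,D)=\mathbb E\sum_t v_t(S_t)$. Under posted prices, ties are broken by a fixed order on bundles. The optimal welfare is $\mathrm{OPT}(D)=V_1([m])$, where $V_{N+1}=0$ and

$$V_t(R)=\mathbb E\max_{S\subseteq R}\big[v_t(S)+V_{t+1}(R\setminus S)\big]. \tag{2}$$

The value $V_t(R)\in[0,m]$ is nondecreasing in $R$ and nonincreasing in $t$. By backward induction, $\mathrm{OPT}(D)$ also bounds the welfare of a policy that sees extra signals, provided that what it has seen is always independent of the later valuations.

For an XOS market, fix a deterministic optimal policy. Let $w_t(v_1,\dots,v_t)\in\mathbb R_{\ge0}^m$ be a clause of $v_t$ attaining $v_t(S_t)$, with its coordinates outside $S_t$ set to zero. Then

$$w_t(S)\le v_t(S)\ \text{ for all }S,\qquad w_1,\dots,w_N\text{ have disjoint supports},\qquad \mathbb E\sum_t w_t([m])=\mathrm{OPT}(D). \tag{3}$$

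**Definition 1 (Replicable Policy Learning).** An algorithm knows $m$ and $N$, receives $n\ge1$ samples from each $D_t$, and outputs a member of some countable set of policies. It solves RPL on a class of markets with parameters $(\alpha,\epsilon,\rho,\beta)$ if, for every market $D$ in the class, it satisfies (1) and its output $\pi$ satisfies $W(\pi,D)\ge\alpha\,\mathrm{OPT}(D)-\epsilon$ with probability at least $1-\beta$.

If $\rho+\beta\le0.9$, then with probability at least $0.1$ two runs return the same policy and that policy meets the guarantee. Our lower bounds use only this consequence.

**Selection and medians.** We use two known primitives. Replicable selection from a finite class is due to [BGH⁺23]. Appendix B has a short proof of the version we need.

**Lemma 2.** *Let $\Pi$ be a finite set of deterministic policies. There is a $\rho$-replicable algorithm that uses $O\big(m^2\epsilon^{-2}\rho^{-2}\log^3\frac{2|\Pi|}{\rho\beta}\big)$ samples and, with probability at least $1-\beta$, outputs a policy in $\Pi$ whose welfare is within $\epsilon$ of the best in $\Pi$.*

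**Lemma 3** ([BGH⁺23]; see [BBE⁺25, Lemma 2])**.** *Given $\mathrm{poly}(\log^*N,\rho^{-1},\beta^{-1})$ samples of a random variable $T\in\{0,\dots,N\}$, a $\rho$-replicable algorithm finds, with probability at least $1-\beta$, a point $\tau$ with $\Pr[T\le\tau]\ge1/4$ and $\Pr[T\ge\tau]\ge1/4$.*

## 3 Replicable Policy Learning Upper Bound

The following quantity connects the two halves of Theorem 1. It is the value obtained by solving a separate stopping problem for each item.

**Definition 4 (item-wise value).** A *request profile* $\varphi$ assigns to each buyer $t$ and each $v$ in the support of $D_t$ a vector $\varphi_t(v)\in\mathbb R^m_{\ge0}$ with $\varphi_t(v)(S)\le v(S)$ for all $S$. Its *continuation values* are

$$q_{N+1,j}=0,\qquad q_{t,j}=\mathbb E\max\{\varphi_t(v_t)_j,\ q_{t+1,j}\}.$$

The *item-wise value* of the market is $\mathrm{ITEM}(D)=\sup_\varphi\sum_jq_{1,j}$.

The numbers $q_{t,j}$ lie in $[0,1]$ and are nonincreasing in $t$. They can be used as prices, by the utility-plus-revenue argument of [FGL15] applied to per-item dynamic programs as in [AHL12].

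**Lemma 5.** *If a schedule satisfies $q_{t+1,j}-\eta\le p_{t,j}\le q_{t+1,j}$ for all $t$ and $j$, then its welfare is at least $\sum_jq_{1,j}-m\eta$.*

*Proof.* Buyer $t$ could take the items $j\in R_t$ with $\varphi_t(v_t)_j>p_{t,j}$. Her utility is therefore at least $\sum_{j\in R_t}(\varphi_t(v_t)_j-q_{t+1,j})^+$. Given $R_t$, this sum has expectation $q_t(R_t)-q_{t+1}(R_t)$. She pays at least $q_{t+1}(S_t)-\eta|S_t|$. Hence

$$\mathbb E\,v_t(S_t)\ge\mathbb E\big[q_t(R_t)-q_{t+1}(R_{t+1})-\eta|S_t|\big],$$

and the sum over $t$ telescopes. $\square$

Taking $\eta=0$ gives $\alpha^\star\ge\inf_D\mathrm{ITEM}(D)/\mathrm{OPT}(D)$. Proposition 16 in the next section shows that equality holds.

*Proof of Theorem 1(a).* Let $\eta=1/\lceil2m/\epsilon\rceil$. Let $\Pi$ consist of the schedules that have entries in $\{0,\eta,\dots,1\}$ and are nonincreasing in $t$. Such a schedule is determined by how long each item's price stays at or above each level, so $|\Pi|\le(N+1)^{m/\eta}$. By Lemma 5, some member of $\Pi$ has welfare at least $\mathrm{ITEM}(D)-\epsilon/2$. Lemma 2 finds one with welfare at least $\mathrm{ITEM}(D)-\epsilon$, and $\mathrm{ITEM}(D)\ge\alpha^\star\mathrm{OPT}(D)$ by Proposition 16. $\square$

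The remaining statements of this section are proved in Appendix B.

**Lemma 6.** *(a) Every XOS market has $\mathrm{ITEM}\ge(\frac12+10^{-7})\,\mathrm{OPT}$.*

*(b) The infimum of $\mathrm{ITEM}/\mathrm{OPT}$ over unweighted XOS markets is $1-\frac1e$.*

**Lemma 7.** *Let $1/\eta$ be an integer, and restrict prices to $\{0,\eta,\dots,1\}$. In an XOS market, some static item prices have welfare at least $\mathrm{OPT}/2-m\eta$. In any market, either some static item prices or some price for the set $[m]$ has welfare at least $\mathrm{OPT}/(6\sqrt m)-m\eta$.*

Lemma 7 involves at most $2(1/\eta+1)^m$ policies. With Lemma 2, it proves Theorems 3(a) and 4(a).

**Lemma 8.** *A table $\tilde V$ with $|\tilde V_t(R)-V_t(R)|\le\eta$ for all $t$ and $R$ determines a bundle-pricing policy with welfare at least $\mathrm{OPT}-4m\eta$.*

**Proposition 9.** *For arbitrary valuations, a policy with welfare at least $\mathrm{OPT}-\epsilon$ can be learned with probability $1-\beta$ from $\mathrm{poly}(m,N,\epsilon^{-1},\log\beta^{-1})$ samples. It can be learned $\rho$-replicably from $\mathrm{poly}(2^m,\log N,\epsilon^{-1},\rho^{-1},\log\beta^{-1})$ samples.*

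## 4 Replicable Policy Learning Lower Bound

This section proves Theorem 1(b) in three steps.

1. We define families of markets indexed by a Gaussian vector $\theta$. If a replicable learner succeeds on such a family with few samples, then some fixed policy is good for a set of parameters that is not too small (Lemma 11).
2. In these families, a fixed policy almost never makes a choice that a later buyer can build on, whereas a seller who knows $\theta$ almost always does (Lemma 12).
3. We embed an arbitrary XOS market $D$ in such a family. The informed seller earns about $\mathrm{OPT}(D)$, and a fixed policy earns at most about $\mathrm{ITEM}(D)$ (Lemma 13).

**Definition 10 (menu family).** Fix $\gamma\in(0,1/N)$. Set $\tau=2\sqrt{\ln(1/\gamma)}$ and $h=\lceil4\gamma^{-17}\rceil$, and let $d\ge h$. Let $U_1,\dots,U_N$ be disjoint finite sets of *nodes*, where each node carries a *symbol* in $[d]$. The parameter $\theta$ has one real coordinate per node.

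In the market $D^\theta$, each buyer $t$ independently draws a uniformly random $h$-subset $M_t\subseteq[d]$, called her *menu*, and a standard Gaussian vector $g_t$. A node $u\in U_1\cup\dots\cup U_{t-1}$ is *live for $t$* if $\theta_u+g_{t,u}\ge\tau$. The *view* of buyer $t$ consists of her menu and the set of nodes live for her. Her valuation is a fixed function of her view.

From now on $\theta$ is a standard Gaussian vector. The next two lemmas are proved in Appendix C. The first uses hypercontractivity in the way Bogdanov and Mossel [BM11] used it to bound agreement between correlated sources.

**Lemma 11.** *Consider a menu family, a number $\omega$, and an algorithm with $n$ samples. Suppose that with probability at least $0.05$ over $\theta$, the samples and $r$, two runs on $D^\theta$ return the same policy and its welfare exceeds $\omega$. Then some fixed policy $\pi$ satisfies $\Pr_\theta[W(\pi,D^\theta)>\omega]\ge e^{-18nN}$.*

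**Lemma 12.** *The following hold in every menu family.*

*(a) Suppose a rule picks $u_t\in U_t\cup\{\bot\}$ using only private coins and the views of buyers $1,\dots,t$, and that the symbol of $u_t$ lies in $M_t$ whenever $u_t\ne\bot$. Let $F$ be the event that some $u_t$ is live for a later buyer. Then $\Pr[F\mid\theta]\le2N^2\gamma$, except on a set of $\theta$ of probability at most $Ne^{-2\gamma^2d/h}$.*

*(b) Suppose that at step $t$ a rule is given $d$ nodes of $U_t$, one per symbol, determined by its earlier picks. Among those with symbol in $M_t$, it picks the one with the largest $\theta_u$. On a set of $\theta$ of probability at least $1/2$, with conditional probability at least $1-4N\gamma$, every pick is live for every later buyer.*

**Lemma 13 (lifting).** *Let $D$ be an XOS market with $N$ buyers, and let $\delta\in(0,1)$. There is $c>0$ such that, for all large $m$, there is a menu family of XOS markets with $m$ items and $N$ buyers satisfying:*

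*(i) $\Pr_\theta[\mathrm{OPT}(D^\theta)\ge\mathrm{OPT}(D)-\delta]\ge1/2$;*

*(ii) $\Pr_\theta[W(\pi,D^\theta)>\mathrm{ITEM}(D)+\delta]\le\exp(-2^{cm})$ for every policy $\pi$.*

*If $D$ is unweighted, then so is every $D^\theta$.*

### 4.1 Construction

Let $D$ have $m_0$ items, and let $w_t$ be as in (3). Set

$$\eta=\frac{\delta}{3Nm_0},\qquad\gamma=\frac{\delta}{8N^3},\qquad L=\lfloor m/m_0\rfloor,\qquad d=\lfloor2^{c'L}\rfloor,$$

where $c'>0$ is a small constant depending on $D$ and $\delta$. The new items are the pairs $(\ell,j)\in[L]\times[m_0]$. Any leftover items are worthless, and we ignore them.

Let $U_t=[d]^t$. We regard these sets as the levels of a tree whose root is the only member of $U_0$. The symbol of a node is its last letter. For each $t\ge1$, $u\in U_t$ and $\ell\in[L]$, draw an independent *label* $z_u^\ell\sim D_t$. Let $\bar z_u^\ell$ be the sequence of $\ell$-th labels on the path from the root to $u$. The clause of $u$ is

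$$a_u(\ell,j)=\frac1L\,w_t(\bar z_u^\ell)_j.$$

Its total weight $\|a_u\|_1$ is at most $1$.

Buyer $t$ *offers* a node $u\in U_t$ if the symbol of $u$ is in $M_t$ and every proper ancestor of $u$, other than the root, is live for $t$. Her valuation is the maximum of the clauses of the nodes she offers, or zero if she offers none. Once the labels are fixed, this is a menu family of XOS markets, and it is unweighted if $D$ is.

To choose the labels we need some notation. A *frame* is a tuple $x=(x_1,\dots,x_N)$ with $x_t\in U_{t-1}$. Let $\mathrm{Anc}(x)$ be the set of non-root nodes that are prefixes of some $x_t$, including the $x_t$ themselves. Then $|\mathrm{Anc}(x)|\le N^2-1$.

For each $\ell$, a frame defines a request profile for the original market by $\varphi_t^{x,\ell}(v)=w_t(\bar z^\ell_{x_t},v)$. Its continuation values $q^{x,\ell}_{t,j}$ depend only on the $\ell$-th labels of the nodes in $\mathrm{Anc}(x)$, and

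$$\sum_jq_{1,j}^{x,\ell}\le\mathrm{ITEM}(D). \tag{4}$$

Call $(u,x)$ *admissible* if, for some $t$, the node $u\in U_t$ is a child of $x_t$ and $u\notin\mathrm{Anc}(x)$. For such a pair, define

$$\Delta_{u,x}(\ell,j)=\max\big\{L\,a_u(\ell,j),\ q^{x,\ell}_{t+1,j}\big\}-q^{x,\ell}_{t,j}\ \in[-1,1].$$

We use the normalized inner product $\langle f,f'\rangle=\frac1{Lm_0}\sum_{\ell,j}f(\ell,j)f'(\ell,j)$.

**Lemma 14.** *If $c'$ is small and $m$ is large, the labels can be fixed so that:*

*(P1) every root-to-leaf path $u_1,\dots,u_N$ has $\sum_t\|a_{u_t}\|_1\ge\mathrm{OPT}(D)-\eta$;*

*(P2) $\langle\Delta_{u,x},\Delta_{u',x'}\rangle\le\eta^2/2$ for all admissible $(u,x)$ and $(u',x')$ with $u\notin\mathrm{Anc}(x')\cup\{u'\}$.*

*Proof.* The sum in (P1) is an average of $L$ independent variables in $[0,N]$ with mean $\mathrm{OPT}(D)$.

For (P2), condition on all labels except those of $u$. This fixes $\Delta_{u',x'}$, and it fixes the profiles $\varphi^{x,\ell}$ because $u\notin\mathrm{Anc}(x)$. Since $L\,a_u(\ell,j)=\varphi_t^{x,\ell}(z_u^\ell)_j$, the recursion in Definition 4 shows that every coordinate of $\Delta_{u,x}$ has conditional mean zero. The inner product is thus an average of $L$ independent mean-zero variables in $[-1,1]$, one for each $\ell$.

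There are $d^N$ leaves and at most $Nd^{N^2}$ admissible pairs. By Hoeffding's inequality, the probability that some requirement fails is at most

$$d^Ne^{-2L\eta^2/N^2}+N^2d^{2N^2}e^{-L\eta^4/8}.$$

This is less than $1$ for small $c'$ and large $L$. $\square$

### 4.2 Analysis

Fix such labels. A policy knows them and may choose its inventory to suit particular nodes. We first show that one inventory can suit only a constant number of nodes. Call $u$ *bad for* a set $R$ of items if $\langle\Delta_{u,x},\mathbf 1_R\rangle>\eta$ for some admissible pair $(u,x)$.

**Lemma 15.** *At most $2N^2/\eta^2$ nodes are bad for any given $R$.*

*Proof.* Suppose $k$ nodes are bad. Choose a witnessing frame for each, and let $\Sigma$ be the sum of the $k$ resulting vectors $\Delta_{u,x}$. Cauchy–Schwarz gives $k^2\eta^2\le\langle\Sigma,\mathbf 1_R\rangle^2\le\langle\Sigma,\Sigma\rangle$.

Now expand $\langle\Sigma,\Sigma\rangle$. For each $(u',x')$, at most $N^2$ nodes $u$ lie in $\mathrm{Anc}(x')\cup\{u'\}$, and each of them contributes at most $1$. Every other term is at most $\eta^2/2$ by (P2). So $k^2\eta^2\le kN^2+k^2\eta^2/2$, which gives the claim. $\square$

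*Proof of Lemma 13.* For (i), run the rule of Lemma 12(b), choosing at each step among the children of the previous pick. Give buyer $t$ the support of $a_{u_t}$. These supports are disjoint by (3). If every pick is live for every later buyer, then each $u_t$ is offered, and the welfare is at least $\mathrm{OPT}(D)-\eta$ by (P1). So on a set of $\theta$ of probability at least $1/2$,

$$\mathrm{OPT}(D^\theta)\ge\mathrm{OPT}(D)-\eta-4N^2\gamma\ge\mathrm{OPT}(D)-\delta.$$

For (ii), run $\pi$. Let $u_t$ be the first offered node with $a_{u_t}(S_t)=v_t(S_t)$, or $\bot$ if no node is offered. This is a rule as in Lemma 12(a), and we let $F$ be its event.

Let $F'$ be the event that, for some $t$, the menu $M_t$ contains the symbol of a node that is bad for $R_t$. Given $\theta$, the set $R_t$ is independent of $M_t$. So Lemma 15 gives $\Pr[F'\mid\theta]\le2N^3h/(\eta^2d)$.

Consider an outcome in which neither $F$ nor $F'$ occurs. We build a frame $x$ from this outcome:

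- If $u_t\ne\bot$, let $x_t$ be the parent of $u_t$.
- If $u_t=\bot$, then $t\ge2$. Let $x_t$ be any node of $U_{t-1}$ whose first letter differs from that of every picked node. This is possible because $d>N$.

Each pair $(u_t,x)$ with $u_t\ne\bot$ is admissible. Otherwise $u_t$ would be a proper ancestor of a later pick $u_{t'}$. Since buyer $t'$ offers $u_{t'}$, the node $u_t$ would be live for her, and $F$ would occur.

Define the potential

$$\Phi_t=\frac1L\sum_{(\ell,j)\in R_t}q_{t,j}^{x,\ell}.$$

If $u_t=\bot$, then $v_t(S_t)=0$ and $\Phi_{t+1}\le\Phi_t$. Otherwise $u_t$ is not bad for $R_t$, so

$$v_t(S_t)+\Phi_{t+1}\le\frac1L\sum_{(\ell,j)\in R_t}\max\big\{L\,a_{u_t}(\ell,j),\ q^{x,\ell}_{t+1,j}\big\}=\Phi_t+m_0\langle\Delta_{u_t,x},\mathbf 1_{R_t}\rangle\le\Phi_t+m_0\eta.$$

The frame depends on the whole outcome, but this causes no difficulty because the definition of a bad node ranges over all frames. Summing over $t$ and using (4), the welfare in this outcome is at most $\mathrm{ITEM}(D)+\delta/3$.

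The welfare never exceeds $N$. So whenever $\Pr[F\mid\theta]\le2N^2\gamma$ and $m$ is large,

$$W(\pi,D^\theta)\le\mathrm{ITEM}(D)+\frac\delta3+2N^3\gamma+\frac{2N^4h}{\eta^2d}\le\mathrm{ITEM}(D)+\delta.$$

By Lemma 12(a), the remaining $\theta$ have probability at most $Ne^{-2\gamma^2d/h}$. This is at most $\exp(-2^{cm})$ for a suitable $c>0$ and all large $m$. $\square$

Applying the lemma to price schedules themselves identifies $\alpha^\star$.

**Proposition 16.** *We have $\alpha^\star=\inf_D\mathrm{ITEM}(D)/\mathrm{OPT}(D)$, where the infimum is over XOS markets.*

*Proof.* Lemma 5 gives one inequality. For the other, apply Lemma 13 to any $D$ and any small $\delta$.

In the resulting family, each value $v_t(S)$ is either $0$ or $a_u(S)$ for some node $u$. A buyer's choice depends only on comparisons between $v_t(S)-p_t(S)$ and $v_t(S')-p_t(S')$. So the behavior of a schedule on the whole family is determined by the signs of $H=2^{O(m)}$ affine functions of $p\in\mathbb R^{Nm}$. These functions have at most $(2H+1)^{Nm}=2^{O(m^2)}$ sign patterns.

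For large $m$, a union bound over the patterns gives a parameter $\theta$ for which the event in (i) holds and every schedule has welfare at most $\mathrm{ITEM}(D)+\delta$. Hence $\alpha^\star\le(\mathrm{ITEM}(D)+\delta)/(\mathrm{OPT}(D)-\delta)$. Now let $\delta\to0$. $\square$

*Proof of Theorem 1(b).* Lemma 6(b) and Proposition 16 give $\alpha^\star<1$, so we may assume $\alpha^\star+\delta\le1$. Choose $D$ with $\mathrm{ITEM}(D)\le(\alpha^\star+\delta/2)\,\mathrm{OPT}(D)$. Let $\epsilon=\delta\min\{1,\mathrm{OPT}(D)\}/8$, and apply Lemma 13 with tolerance $\epsilon$.

On the event in (i), a policy that meets the learner's guarantee has welfare at least

$$(\alpha^\star+\delta)(\mathrm{OPT}(D)-\epsilon)-\epsilon\ge\mathrm{ITEM}(D)+2\epsilon.$$

So with probability at least $0.05$, two runs agree on a policy whose welfare exceeds $\mathrm{ITEM}(D)+\epsilon$. Lemma 11 and (ii) give $e^{-18nN}\le\exp(-2^{cm})$, that is, $n\ge2^{cm}/(18N)$. Decreasing $c$ absorbs the constant factor. $\square$

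*Proof of Theorem 2.* The bounds on $\alpha^\star$ follow from Lemma 6 and Proposition 16. The algorithm of Theorem 1(a) earns $\mathrm{ITEM}(D)-\epsilon$, which on unweighted markets is at least $(1-1/e)\,\mathrm{OPT}(D)-\epsilon$. For the matching lower bound, run the preceding proof from an unweighted market supplied by Lemma 6(b). Its lifted markets are unweighted. $\square$

Theorem 4(b) uses Lemmas 11 and 12 with a different embedding, which is given in Appendix C.

## 5 Replicable Optimal Stopping

We now prove Theorem 3(b). Part (c) is proved in Appendix D. Assume $\delta\le1/2$, and set $\lambda=\delta/4$ and $\epsilon=\lambda^2$. There is one item, and each buyer's value is $0$, $\lambda$ (*low*) or $1$ (*high*).

For a policy $\pi$ and times $x=(x_1<\dots<x_k)$, let $f_\pi(x)$ be the probability that $\pi$ gives the item to buyer $x_k$ when the buyers in $x$ are low and all other buyers up to $x_k$ have value $0$. The values of $f_\pi$ on the prefixes of any one sequence sum to at most $1$.

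A sample $Z$ is an $n\times N$ matrix with one column per buyer. It is described by its *support*, the set of times with a nonzero column, and its *word*, the list of those columns in order. For a learner $\mathcal A$, define

$$G(Z,Z',x)=\mathbb E_r\Big[\mathbf 1\{\mathcal A(Z;r)=\mathcal A(Z';r)\}\,f_{\mathcal A(Z;r)}(x)\Big].$$

Call $(Z,Z',x)$ a *$B$-configuration in $Y$* if $x$ and the two supports are pairwise disjoint subsets of $Y$ with total size at most $B$. The next lemma, proved in Appendix D, says that on a suitable set $Y$ the function $G$ barely depends on how these three sets are interleaved.

**Lemma 17.** *There is an absolute constant $C$ with the following property. If $B\ge\max\{n,3\}$ and $\log^*N\ge C(B+\log^*s)$, then there are a set $Y\subseteq[N]$ of size $s$ and numbers $\hat G(w,w',k)\ge0$ such that:*

*(i) $|G(Z,Z',x)-\hat G(w,w',|x|)|\le3/B^2$ for every $B$-configuration in $Y$ whose samples have words $w$ and $w'$;*

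*(ii) $\sum_{k=1}^{B-|w|-|w'|}\hat G(w,w',k)\le1$ for all $w,w'$.*

*Proof of Theorem 3(b).* Let $b=\lceil\ln(1/\lambda)\rceil$ and $\nu=\lambda/25$. Let $a$ be a large integer depending only on $\delta$. Set

$$K=\Big\lceil\frac{n(a+b+1)}\nu\Big\rceil,\qquad B=3K,\qquad Q=\Big\lceil\frac{3n^2(a+b+1)}\nu\Big\rceil,\qquad s=(a+b+1)Q.$$

Suppose $n<c\log^*N$ for a small enough constant $c$ depending on $\delta$. Then Lemma 17 applies. Split its set $Y$ into three consecutive phases:

- In phase one, each of $aQ$ buyers is low with probability $1/Q$.
- In phase two, each of $Q$ buyers is high with probability $\lambda/Q$.
- In phase three, each of $bQ$ buyers is low with probability $1/Q$.

All remaining values are $0$.

*A good policy must sell late.* A high buyer appears with probability between $\lambda-\lambda^2/2$ and $\lambda$. By waiting for a high buyer, and otherwise taking a low buyer in phase three, we get

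$$\mathrm{OPT}\ge\lambda-\lambda^2/2+\lambda(1-\lambda)^2\ge\lambda(2-3\lambda).$$

Let $X$ be the sequence of times of the low buyers. Let $J$ and $J'$ count these buyers in phases one and three. Define

$$\mathrm{late}(\pi)=\mathbb E\sum_{k=J+1}^{J+J'}f_\pi(X_{\le k}).$$

If $\pi$ sells in phase one with probability $p$, the three phases contribute at most $p\lambda$, $(1-p)\lambda$ and $\lambda(\lambda+\mathrm{late}(\pi))$ to its welfare. So its welfare is at most $\lambda(1+\lambda+\mathrm{late}(\pi))$.

The learner's guarantee requires welfare at least $(\frac12+\delta)\lambda(2-3\lambda)-\epsilon\ge\lambda(1+4\lambda)$, and hence $\mathrm{late}(\pi)\ge3\lambda$. For independent $Z$, $Z'$ and $X$, it follows that

$$\Gamma:=\mathbb E\sum_{k=J+1}^{J+J'}G(Z,Z',X_{\le k})\ge0.1\cdot3\lambda. \tag{5}$$

*A replicated policy rarely sells late.* By Markov's inequality, $X$ and the two supports all have size at most $K$, except with probability $3\nu$. They are pairwise disjoint except with probability at most $3s(n/Q)^2\le\nu$. The sum in (5) never exceeds $1$.

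Outside these exceptional events, part (i) of Lemma 17 lets us replace $G$ by $\hat G$ at a total cost of at most $3K/B^2\le\nu$. The words of $Z$ and $Z'$ are independent of $(J,J')$. So part (ii) gives

$$\Gamma\le5\nu+\max_k\Pr[J<k\le J+J']\le5\nu+\mathbb E[J']\cdot\max_i\Pr[J=i].$$

Here $\mathbb E[J']=b$. The variable $J$ is binomial with variance at least $a/2$, so its largest atom is $O(a^{-1/2})$. Choose $a$ so that the last term is at most $\nu$. Then $\Gamma\le6\nu<0.3\lambda$, which contradicts (5). $\square$

## 6 Conclusion

Posted item prices are usually justified by their simplicity and their incentive properties. Our results add a statistical justification. For XOS buyers, they give the best worst-case guarantee that can be learned replicably from subexponentially many samples.

Several questions remain. We have no closed form for $\alpha^\star$. For many items, the dependence on $N$ in Theorem 1(a) lies somewhere between $\log^*N$ and $\mathrm{polylog}\,N$. Our lifting takes maxima of clauses and does not preserve submodularity, so the threshold for submodular buyers is open. Finally, our lower bounds concern replicating the policy itself, as in (1). They do not address the weaker goal of replicating its decisions on one given sequence of buyers.

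## A Further related work

### A.1 Replicability

Bun et al. [BGH⁺23] related replicability to differential privacy. Hopkins et al. [HIK⁺24] related it to isoperimetry, and Lemma 11 is in the same spirit. Lower bounds in these two works already separate replicable from ordinary estimation of many means by an exponential factor. Later work studies composition [BBE⁺26] and realizable learning [LMPS26].

In an estimation problem, the learner must report the hidden quantities. A seller only needs high welfare and may obtain it in any way. Most of our work goes into determining what she can still earn without that information.

Ramsey's theorem was used for iterated-logarithm lower bounds in private learning by [ALMM19]. The fact that inner products represent a linear order only with vanishing margin is classical; see [FSSS03]. Lemma 17 combines the two directly, without passing through privacy, and so applies to policies that depend on the whole history.

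### A.2 Prophet and philosopher inequalities

Static item prices earn half of the offline optimum for XOS buyers [FGL15]. Nearly this guarantee can be obtained with prices learned from samples [DKL⁺24, RS26], and one sample suffices when incentives are ignored [XOS26]. These algorithms are not designed to be replicable.

Guarantees against the optimal online policy, studied for matching by [PPSW21], are now called philosopher inequalities. Sun, Tang and Wang [STW25] show that for XOS buyers the natural linear relaxation cannot certify a ratio above $1/2$. Lemma 6(a) avoids that relaxation by sampling runs of the optimal policy, so it gives no efficient algorithm. Jin et al. [JKMS24] show that for one item, $O(\epsilon^{-2}\log^2(1/\beta))$ samples give an $\epsilon$-optimal policy. Theorem 3(b) shows that their result has no replicable counterpart.

Turning a bad instance for one algorithm into a lower bound for all algorithms is a familiar strategy in approximation [Rag08, Von13]. Lemma 13 follows this strategy with a different construction. Encoding equality tests by disjoint bundles, as in the proof of Theorem 4(b), follows the communication lower bounds for set packing [Nis02].

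## B Proofs in Sections 2 and 3

*Proof of Lemma 2.* Let $\sigma=\epsilon/(2\ln(2|\Pi|/\beta))$ and $\eta=\rho\sigma/4$. Use the shared randomness to draw independent standard exponential variables $E_\pi$. Output the policy that maximizes its empirical welfare plus $\sigma E_\pi$.

Welfare lies in $[0,m]$. By Hoeffding's inequality, the stated sample size makes all empirical welfares accurate to within $\eta$, except with probability $\rho\beta/4$.

Consider the true scores $W(\pi,D)+\sigma E_\pi$. For every real $y$, we have $\Pr[E_\pi>y+2\eta/\sigma]\ge e^{-2\eta/\sigma}\Pr[E_\pi>y]$. Condition on the other scores and sum over $\pi$. This shows that the top score leads by more than $2\eta$ with probability at least $e^{-2\eta/\sigma}\ge1-\rho/2$. In that case all accurate runs return the same policy, which proves replicability.

Finally, $\sigma\max_\pi E_\pi\le\epsilon/2$ except with probability $\beta/2$. An accurate run then loses at most $2\eta+\epsilon/2\le\epsilon$. $\square$

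*Proof of Lemma 6(a).* We use two random request profiles. Below, $z^1,z^2,\dots$ are independent draws from $D$.

- **Profile I** sets $\varphi_t(v)=w_t(z^t_{<t},v)$. Each buyer has her own simulated past.
- **Profile II** draws independent uniform indices $i_t\in[400]$ and sets $\varphi_t(v)=w_t(z^{i_t}_{<t},v)$. The buyers share $400$ simulated pasts.

Fix an item $j$, and let $Y_t=\varphi_t(v_t)_j$. Given $\varphi$, the number $q_{1,j}$ is the optimal stopping value of $Y_1,\dots,Y_N$. So $\mathbb E\,q_{1,j}$ is at least the value collected by any stopping rule, including one that sees the $z^i$ and $i_t$ in advance.

Under both profiles, $Y_t$ has the law of $w_t(v_1,\dots,v_t)_j$. Let $x_t=\Pr[Y_t>0]$, so that $\sum_tx_t\le1$ by (3). Put $\zeta=1/40000$. Call $t$ *early* if $\sum_{t'<t}x_{t'}\le1-\zeta$, and *late* otherwise. Let $\mu_E$ and $\mu_L$ be the sums of $\mathbb E\,Y_t$ over early and late times.

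*Profile I.* Here the $Y_t$ are independent, and we use a standard selection rule (see [Ala14]). Let $c=1/(2-\zeta)$. Put $c_t=c$ at early times and $c_t=1-c$ at late times. If the item is available and $Y_t>0$, accept with probability

$$\frac{c_t}{1-\sum_{t'<t}c_{t'}x_{t'}}.$$

This is at most $1$, because the denominator is at least $1-c(1-\zeta)=c$ at early times and is always at least $1-c$. By induction, the denominator equals the probability that the item is available. So the rule collects $c\mu_E+(1-c)\mu_L$.

*Profile II.* For a sequence $z$ of valuations, let $\lambda_t(z)=\Pr_{v\sim D_t}[w_t(z_{<t},v)_j>0]$. Call $t$ *eligible for $z$* if $\sum_{t'>t}\lambda_{t'}(z)\le19$.

Given $z_{<t}$, this sum has the same expectation as the number of $t'>t$ with $w_{t'}(z_{\le t'})_j>0$, which is at most $1$. So $t$ is eligible with conditional probability at least $18/19$. The eligible times form a suffix, and their values $\lambda_t(z)$ sum to at most $20$.

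Call $z$ *rare* if $\lambda_t(z)>0$ for some late $t$. By disjointness in (3), this requires $w_{t'}(z_{\le t'})_j=0$ at every early time $t'$. So $z$ is rare with probability at most $\zeta$.

Call time $t$ a *candidate* if all of the following hold:

- $Y_t>0$ and $t$ is eligible for $z^{i_t}$;
- no $z^i$ with $i\ne i_t$ is rare;
- either $z^{i_t}$ is rare, or a fresh fair coin shows heads.

Our rule accepts the first candidate. Condition on $i_t=i$, on $z^i$ and on $v_t$, and suppose that $Y_t>0$ and $t$ is eligible. The probability that another sequence is rare is at most $400\zeta=0.01$. The expected number of earlier eligible times $t'$ with $i_{t'}=i$ and $Y_{t'}>0$ is at most $20/400=0.05$. The expected number of earlier times with $i_{t'}\ne i$ and $Y_{t'}>0$ is at most $1$.

If $z^i$ is rare, only times with index $i$ can be candidates. So $t$ is accepted with probability at least $1-0.01-0.05=0.94$. If $z^i$ is not rare, $t$ is accepted with probability at least

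$$\tfrac12\Big(1-0.01-\tfrac12(0.05+1)\Big)=0.2325.$$

At a late time, $Y_t>0$ forces $z^i$ to be rare. Also, $Y_t$ is determined by $(i_t,z^{i_t}_{<t},v_t)$, and given these, $t$ is eligible with probability at least $18/19$. So the rule collects at least

$$\tfrac{18}{19}\big(0.2325\,\mu_E+0.94\,\mu_L\big)\ge0.22\,\mu_E+0.89\,\mu_L.$$

*Mixing.* Let $\kappa=c-1/2$, so that $\zeta/4\le\kappa\le\zeta$. Use the two profiles with probabilities in the ratio $1:3\kappa$. The coefficients of $\mu_E$ and $\mu_L$ become $\frac12+\frac{0.16\kappa}{1+3\kappa}$ and $\frac12+\frac{0.17\kappa}{1+3\kappa}$. Both exceed $\frac12+10^{-7}$. The mixture does not depend on $j$, so summing over items and using (3) proves the claim. $\square$

*Proof of Lemma 6(b).* In an unweighted market, all positive values of $Y_t$ are equal. Under Profile I, some $Y_t$ is positive with probability $1-\prod_t(1-x_t)\ge(1-1/e)\sum_tx_t$. Accepting the first positive value gives $\mathrm{ITEM}\ge(1-1/e)\,\mathrm{OPT}$.

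For tightness, take $N=m=k^2$. Each buyer likes each item independently with probability $1/k$, and values a set at $1$ if it contains an item she likes and at $0$ otherwise. Suppose we give each buyer one liked item whenever possible. While at least $k^{3/2}$ items remain, a buyer is served with probability at least $1-e^{-\sqrt k}$. So $\mathrm{OPT}=(1-o(1))m$.

For any request profile, the numbers $y_{t,j}=\mathbb E\,\varphi_t(v_t)_j$ satisfy $y_{t,j}\le1/k$ and $\sum_jy_{t,j}\le1$. Since $1-\max\{y,q\}\ge(1-y)(1-q)$ on $[0,1]^2$,

$$1-q_{1,j}\ge\prod_t(1-y_{t,j})\ge(1-1/k)^{k\sum_ty_{t,j}}.$$

Averaging over $j$ with Jensen's inequality gives $\mathrm{ITEM}\le m\big(1-(1-1/k)^k\big)$. Now let $k\to\infty$. $\square$

*Proof of Lemma 7.* Both arguments follow [FGL15]. We repeat them to account for rounding.

For an XOS market, let $Y_{t,j}$ be the requests under Profile I, and let $\mu_j=\sum_t\mathbb E\,Y_{t,j}$. Let $p_j$ be $\mu_j/2$ rounded down to the grid. Since $\sum_t\Pr[Y_{t,j}>0]\le1$,

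$$\sum_t\mathbb E(Y_{t,j}-p_j)^+\ge\mu_j-p_j\ge\mu_j/2.$$

Buyer $t$'s requests are independent of $R_t$. So the expected total utility is at least $\sum_j\Pr[j\text{ is never sold}]\,\mu_j/2$. The expected revenue is at least $\sum_j\Pr[j\text{ is sold}](\mu_j/2-\eta)$. Their sum is at least $\mathrm{OPT}/2-m\eta$.

For a general market, let $k=\sqrt m$. Run the optimal policy on an independent profile, and suppose it gives buyer $t$ the bundle $S'_t$ of value $y_t$. Write $\mathrm{OPT}=O_1+O_2$, where $O_1$ is the contribution of bundles of size at most $k$. Put $\mu_j=\sum_t\mathbb E[y_t\mathbf 1\{j\in S'_t,\ |S'_t|\le k\}]$, so that $\sum_j\mu_j\le kO_1$. Let $p_j$ be $\mu_j/(2k)$ rounded down, and let $T$ be the set of items sold at these prices.

Buyer $t$ could simulate an independent past, and buy the bundle the optimal policy would then give her whenever it is available and profitable. That bundle and its value are independent of $R_t$ and have the law of $(S'_t,y_t)$. So the expected total utility is at least

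$$\sum_t\mathbb E\Big[(y_t-p(S'_t))^+\,\mathbf 1\{|S'_t|\le k,\ S'_t\cap T=\emptyset\}\Big]\ge O_1-p([m])-\mathbb E\,\mu(T)\ge\frac{O_1}2-2k\big(\mathbb E\,p(T)+m\eta\big).$$

Welfare is utility plus revenue, and $2k\ge1$. So the welfare is at least $O_1/(4k)-m\eta$.

At most $k$ bundles have size above $k$. Treat $[m]$ as a single item. Whenever buyer $t$'s simulated bundle is large, let her request its value with probability $1/k$. The request probabilities sum to at most $1$, so the first argument gives a price with welfare at least $O_2/(2k)-\eta$. The better of the two policies earns at least $\mathrm{OPT}/(6k)-m\eta$. $\square$

*Proof of Lemma 8.* With inventory $R$ at time $t$, charge for $S\subseteq R$ the price

$$\max\big\{0,\ \tilde V_{t+1}(R)-\tilde V_{t+1}(R\setminus S)-2\eta\big\}.$$

Let $p^*(S)=V_{t+1}(R)-V_{t+1}(R\setminus S)\ge0$. Our price lies in $[p^*(S)-4\eta,\ p^*(S)]$, and it is exact for $S=\emptyset$. By (2), the buyer's expected utility is at least $V_t(R)-V_{t+1}(R)$. Adding her payment gives

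$$\mathbb E\,v_t(S_t)\ge\mathbb E\big[V_t(R_t)-V_{t+1}(R_{t+1})\big]-4\eta\Pr[S_t\ne\emptyset].$$

At most $m$ bundles are nonempty, so summing over $t$ proves the lemma. $\square$

*Proof of Proposition 9.* Let $\eta=1/\lceil8m/\epsilon\rceil$. The first claim is standard. With polynomially many samples, each of the $N2^m$ expectations in (2), taken with the true $V_{t+1}$, is estimated to within $\eta/N$. Running (2) on the empirical distributions then adds at most $\eta/N$ to the maximum error at each step. So Lemma 8 applies.

For the second claim, consider the tables that have entries in $\{0,\eta,\dots,m\}$ and are nonincreasing in $t$. There are at most $(N+2)^{2^mm/\eta}$ of them, and one is within $\eta$ of $V$. Apply Lemma 2, with accuracy $\epsilon/2$, to the policies that Lemma 8 associates with these tables. $\square$

## C Proofs in Section 4

*Proof of Lemma 11.* A sample is generated from the menus and from $nN$ independent vectors of the form $\theta+g$. The deviations of these vectors from their average are independent of both the average and $\theta$. So the sample is a randomized function of the average alone.

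Let $a=(1+1/(nN))^{-1/2}$, and let $\xi$ be $a$ times the average. Then $\xi=a\theta+\sqrt{1-a^2}\,g'$ for an independent standard Gaussian vector $g'$. Nelson's hypercontractive inequality [Nel73] states that, in every dimension and for every bounded function $H\ge0$,

$$\mathbb E\big[\mathbb E[H(\xi)\mid\theta]^2\big]\le\big(\mathbb E\,H(\xi)^{1+a^2}\big)^{2/(1+a^2)}.$$

Fix $r$. Let $H_\pi(\xi)\in[0,1]$ be the probability of outputting $\pi$ given $\xi$, and let $\mu_\pi=\mathbb E\,H_\pi(\xi)$. The two runs are independent given $\theta$. So the probability that both output $\pi$ is the left side above with $H=H_\pi$, which is at most

$$\mu_\pi^{2/(1+a^2)}=\mu_\pi^{1+1/(2nN+1)}.$$

Let $\mathcal L_r=\{\pi:\mu_\pi\ge100^{-(2nN+1)}\}$. This set has at most $e^{14nN}$ members. The probability that the runs agree on a policy outside it is at most $\sum_\pi0.01\mu_\pi=0.01$. The set $\mathcal L_r$ does not depend on $\theta$. Averaging over $r$ therefore gives

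$$0.05\le0.01+e^{14nN}\sup_\pi\Pr_\theta[W(\pi,D^\theta)>\omega].$$

The lemma follows because $0.04>e^{-4}$. $\square$

*Proof of Lemma 12.* For (a), let $\psi(y)=\Pr[y+g\ge\tau]$ for a standard Gaussian $g$. Then $\mathbb E\,\psi(\theta_u)\le e^{-\tau^2/4}=\gamma$.

Fix $t$. For $u\in U_t$, let $y_u=\Pr[u_t=u\mid\theta]$. These numbers depend only on the coordinates of $\theta$ in $U_1,\dots,U_{t-1}$. They sum to at most $1$. Each is at most $h/d$, since the symbol of $u$ must be on the menu. Hence $\sum_uy_u^2\le h/d$.

For any $t'>t$, the probability given $\theta$ that $u_t$ is live for $t'$ equals $\sum_uy_u\psi(\theta_u)$. Condition on the coordinates in the earlier levels. By Hoeffding's inequality, this sum exceeds $2\gamma$ with probability at most $e^{-2\gamma^2d/h}$. Union bounds over $t$, and then over the pairs $t<t'$, prove (a).

For (b), we use the bound $\Pr[g\ge y]\ge e^{-y^2}/4$ for $y\ge0$. It gives $\Pr[\theta_u\ge2\tau]\ge\gamma^{16}/4$. The $h$ nodes compared at step $t$ are determined independently of the coordinates in $U_t$. So

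$$\Pr[\theta_{u_t}<2\tau]\le e^{-h\gamma^{16}/4}\le\gamma.$$

The picks do not depend on the vectors $g_{t'}$. So a pick with $\theta_{u_t}\ge2\tau$ fails to be live for a given later buyer with probability at most $e^{-\tau^2/2}=\gamma^2$. The overall failure probability is at most $N\gamma+N^2\gamma^2\le2N\gamma$. Markov's inequality over $\theta$ finishes the proof. $\square$

*Proof of Theorem 4(b).* Set $N=\lceil7/\alpha\rceil$, $\gamma=1/(2N^3)$, $k=\lfloor m/N^2\rfloor$ and $d=2^k$. Then $k\ge\alpha^2m/64-1$ and $h=N^{O(1)}$. By taking $C$ large, we can make $N\le m$ and make $2^{k/2}$ exceed any prescribed power of $N$. In particular, $d\ge h$.

Identify symbols with strings in $\{0,1\}^k$, and let $U_t=\{t\}\times\{0,1\}^k$. For each pair $t<t'$, create a block $B_{t,t'}$ of $2k$ items indexed by $[k]\times\{0,1\}$. This uses at most $m$ items. Within a block, let $E(b)=\{(i,b_i):i\in[k]\}$, and let $\bar E(b)$ be its complement. The sets $E(b)$ and $\bar E(b')$ are disjoint exactly when $b=b'$.

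Buyer $t$ has value $1$ for a set $S$ if both of the following hold, and value $0$ otherwise:

1. For some $b\in M_t$, the set $S$ contains $E(b)$ in every block $B_{t,t'}$ with $t'>t$.
2. For every $t''<t$, there is a node $(t'',b'')$ that is live for $t$ such that $S$ contains $\bar E(b'')$ in $B_{t'',t}$.

This is a menu family of monotone valuations.

A seller who knows $\theta$ picks nodes $(t,b_t)$ as in Lemma 12(b). In each block $B_{t,t'}$, she gives $E(b_t)$ to buyer $t$ and $\bar E(b_t)$ to buyer $t'$. If every pick is live for every later buyer, then all buyers have value $1$. So with probability at least $1/2$ over $\theta$, we have $\mathrm{OPT}(D^\theta)\ge N(1-4N\gamma)\ge N/2$. For such $\theta$, the learner must reach welfare $\alpha N/2-\epsilon>2$.

Now fix a policy. If buyer $t$ receives value $1$, let $u_t=(t,b)$ for the first $b$ witnessing condition 1. Otherwise let $u_t=\bot$. Suppose buyers $t<t'$ both receive value $1$. Their bundles are disjoint in $B_{t,t'}$, so the node witnessing condition 2 for buyer $t'$ in that block must be $u_t$. Thus $u_t$ is live for $t'$.

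So the welfare is at most $1$ outside the event $F$ of Lemma 12(a). It follows that $W(\pi,D^\theta)\le1+2N^3\gamma=2$, except on a set of $\theta$ of probability at most $Ne^{-2\gamma^2d/h}$. Lemma 11 with $\omega=2$ now gives

$$n\ge\frac{2\gamma^2\,2^k/h-\ln N}{18N}\ge2^{k/2}\ge2^{c\alpha^2m}.\qquad\square$$

## D Proofs in Section 5

We use two classical results.

- **Erdős–Rado** ([ER52]; see [ALMM19]). Let $s'>B\ge2$ and $q\ge2$. Every $q$-coloring of the $B$-subsets of $[N]$ has a monochromatic set of size $s'$, provided that $N\ge\mathrm{twr}_B(3s'q\log q)$. Here $\mathrm{twr}_1(y)=y$ and $\mathrm{twr}_{i+1}(y)=2^{\mathrm{twr}_i(y)}$.
- **Hilbert's inequality** (see [MV74]). The square matrix with entries $1/(i-i')$ off the diagonal and zeros on it has operator norm less than $4$, whatever its size.

*Proof of Lemma 17.* Let $\eta=B^{-4}$ and $M=\lceil e^{1+4/\eta}\rceil$. The *pattern* of a configuration has one letter for each of its times, in increasing order. The letter records the *owner* of that time, which is $Z$, $Z'$ or $x$. If the owner is a sample, it also records the column. Since $n\le B$, there are $2^{O(B^2)}$ patterns.

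Color each $B$-subset of $[N]$ as follows. For every pattern $P$, place $P$ on the first $|P|$ elements of the subset and record $\lfloor G/\eta\rfloor$. This uses $2^{2^{O(B^2)}}$ colors. If $C$ is large enough, there is a monochromatic set of size $s+M+2B$. Delete its last $B$ elements to obtain a set $Y_0$.

Every $B$-configuration in $Y_0$ is an initial segment of a $B$-subset of the monochromatic set. So each pattern $P$ has a value $G(P)\ge0$ such that all configurations in $Y_0$ with that pattern satisfy $G(P)\le G\le G(P)+\eta$.

We claim that $|G(P)-G(P')|\le3\eta$ whenever $P'$ is obtained from $P$ by swapping two adjacent letters with different owners. The function $G$ is symmetric in $Z$ and $Z'$, so we may assume that one of the two letters belongs to $Z'$.

Place all the other letters in $Y_0$, leaving $M$ elements $y_1<\dots<y_M$ of $Y_0$ in the gap where the two letters belong. Put the letter of $Z'$ at $y_i$ and the other letter at $y_{i'}$. Then $Z'$ depends only on $i$, and $(Z,x)$ depends only on $i'$. Define two functions of the random string $r$ and a policy $\pi$:

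$$A_i(r,\pi)=\mathbf 1\{\mathcal A(Z';r)=\pi\},\qquad A'_{i'}(r,\pi)=\mathbf 1\{\mathcal A(Z;r)=\pi\}\,f_\pi(x).$$

Under the inner product $\mathbb E_r\sum_\pi$, both have norm at most $1$, and $G(Z,Z',x)=\langle A_i,A'_{i'}\rangle$. Apply Hilbert's inequality for each $(r,\pi)$, and then Cauchy–Schwarz. This gives

$$\Big|\sum_{i\ne i'}\frac{\langle A_i,A'_{i'}\rangle}{i-i'}\Big|\le4M.$$

The terms with $i>i'$ have one of the two patterns, and the terms with $i<i'$ have the other. Moreover, $\sum_{i>i'}1/(i-i')\ge M(\ln M-1)$. Hence

$$|G(P)-G(P')|\le2\eta+\frac4{\ln M-1}\le3\eta,$$

which proves the claim.

Let $\hat G(w,w',k)$ be the value of the sorted pattern that lists the word $w$ of $Z$, then the word $w'$ of $Z'$, and then $k$ letters of $x$. Any pattern can be sorted with at most $B^2/2$ swaps of the kind above. The total error is at most $\eta+3\eta B^2/2\le3/B^2$, which proves (i).

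For (ii), place the sorted pattern with $k=B-|w|-|w'|$ in $Y_0$. The prefixes of its sequence $x$ realize the sorted patterns for all smaller $k$. Their $G$-values sum to at most $1$, and each is at least the corresponding $\hat G$. Finally, let $Y$ be any $s$ elements of $Y_0$. $\square$

*Proof of Theorem 3(c).* Write $V_t$ for the optimal value when the item is still available at time $t$, and let $\eta=1/\lceil8/\epsilon\rceil$. Take a batch of $n_0=40/\eta^2$ samples, and let $\hat V_t$ solve (2) for the empirical distributions. We first show that $\max_t|\hat V_t-V_t|\le\eta$ with probability at least $0.9$, using the variance-telescoping idea of [JKMS24].

Let $\xi_t$ be the empirical mean of $(v_t-V_{t+1})^+$ minus its expectation. The empirical mean of $\max\{v_t,y\}$ is nondecreasing and $1$-Lipschitz in $y$. So for some $\kappa_t\in[0,1]$,

$$\hat V_t-V_t=\xi_t+\kappa_t(\hat V_{t+1}-V_{t+1}).$$

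Thus $\hat V_t-V_t$ is a combination of $\xi_t,\xi_{t+1},\dots$ with nonincreasing coefficients in $[0,1]$. By summation by parts, its absolute value is at most $2\max_{t'}|\xi_1+\dots+\xi_{t'}|$.

The $\xi_t$ are independent with mean zero. Their variances sum to at most $\frac1{n_0}\sum_t(V_t-V_{t+1})\le1/n_0$. Kolmogorov's maximal inequality bounds the failure probability by $4/(n_0\eta^2)=0.1$.

For each $\ell\in[1/\eta]$, let $T_\ell$ be the last $t$ with $\hat V_t\ge\ell\eta$, or $0$ if there is none. Each batch gives one sample of $T_\ell$. Apply Lemma 3, with parameters $\eta\rho$ and $\eta\beta$, to obtain a point $\tau_\ell$. The whole vector $(\tau_\ell)$ is $\rho$-replicable and is correct with probability at least $1-\beta$.

Suppose it is correct. Since $1/4>0.1$, some accurate batch has $T_\ell\ge\tau_\ell$, and some accurate batch has $T_\ell\le\tau_\ell$. So $t\le\tau_\ell$ implies $V_t\ge(\ell-1)\eta$, and $t>\tau_\ell$ implies $V_t<(\ell+1)\eta$. Hence $\tilde V_t=\eta\,|\{\ell:t\le\tau_\ell\}|$ is within $2\eta$ of $V_t$ for every $t$. Lemma 8 turns this table into prices with welfare at least $\mathrm{OPT}-8\eta\ge\mathrm{OPT}-\epsilon$. $\square$
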